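\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\rP{\mathbb{P}}
\def\rE{\mathbb{E}}
\def\bB{\mathbb{B}}
\def\cP{\mathcal{P}}
\def\cV{\mathcal{V}}
\def\cT{\mathcal{T}}
\def\cS{\mathcal{S}}
\def\cL{\mathcal{L}}
\def\sX{\mathsf{X}}
\def\sA{\mathsf{A}}
\def\sD{\mathsf{D}}
\def\sU{\mathsf{U}}
\def\bx{\mathbf{x}}
\def\bP{\mathbf{P}}
\def\bc{\mathbf{c}}
\def\QL{Q_{\mathrm{Lip}}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Osc}{Osc}
\DeclareMathOperator{\Av}{Av}
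\allowdisplaybreaks

\title{Learning Mean-Field Games with Discounted and Average Costs\\ at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of simulator calls needed to learn a stationary mean-field equilibrium when there are $S$ states and the actions form a convex body in $\R^d$. Under strong convexity and contraction conditions, Anahtarci, Kariksiz and Saldi reach policy error $\varepsilon$, up to a representation error, with about $\varepsilon^{-16(d+1)}$ calls. Under weaker conditions, we prove that $\widetilde O(Sd^2\varepsilon^{-4})$ calls suffice, apart from a number of cost evaluations that is polylogarithmic in $1/\varepsilon$, and that $\Omega(Sd^2\varepsilon^{-4})$ calls are necessary. The upper bound has no representation error, requires no smoothness in the action, and is uniform in the discount factor, the average cost included. We also prove that the learned policy is an $O(\varepsilon^2+S/N)$-Nash equilibrium of the $N$-agent game, even against fully informed deviations, and that neither term can be improved.
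\end{abstract}

\section{Introduction}

This paper is about learning approximate Nash equilibria in stochastic games with many identical agents who interact through the empirical distribution of their states. Since the work of Huang, Malham\'e and Caines \cite{HMC} and of Lasry and Lions \cite{LL}, such games have been studied through their infinite-population limit. In the stationary form of this limit \cite{WBV}, an equilibrium consists of a policy and a state-measure such that the policy is a best response to the measure and keeps it invariant.

Our starting point is the theorem of Anahtarci, Kariksiz and Saldi \cite{AKS}, which treats unregularized games with $S$ states and a compact convex action set in $\R^d$, under discounted and average costs. They assume that the function minimized in the optimality equation is strongly convex in the action, and they impose a condition that makes the mean-field equilibrium (MFE) operator a contraction. Their algorithm is based on fitted $Q$-iteration. To bring the policy within $\varepsilon$ of equilibrium, their analysis needs $Q$-functions of accuracy $\varepsilon^4$, and hence $\widetilde O(\varepsilon^{-16(d+1)})$ samples, even when the representation error of the function class is zero. The learned policy is then an $(O(\varepsilon)+o(1))$-Nash equilibrium as the number $N$ of agents grows, with no rate in $N$.

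Later finite-sample results mostly concern finite action sets. Following \cite{GHXZ}, regularized contractive games were learned with $\widetilde O(\varepsilon^{-4})$ samples in \cite{ZKBB} and with $\widetilde O(\varepsilon^{-2})$ samples in \cite{YCGH}. Akba\c{s} et al.\ \cite{ASAK} treat entropy-regularized average-reward games under a minorization condition, and Zeng et al.\ \cite{ZBKG} replace contraction by a herding condition. With finitely many actions the transition law is affine in the randomized action, so these results do not cover the model of \cite{AKS}, in which the nonlinear dependence on the action must itself be learned. For the finite-agent game, Saldi, Ba\c{s}ar and Raginsky \cite{SBR} prove an asymptotic approximation theorem. Yardim, Goldman and He \cite{YGH} prove the rate $N^{-1/2}$ for discounted finite games with non-expansive population dynamics, and they show that computing stationary equilibria of general Lipschitz games is PPAD-complete.

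Here we determine the sample complexity of the model of \cite{AKS}. We give an algorithm that reaches policy error $\varepsilon$ with $\widetilde O(Sd^2\varepsilon^{-4})$ transition samples, and we show that every algorithm needs $\Omega(Sd^2\varepsilon^{-4})$. In particular, the finite-action rate $\varepsilon^{-2}$ is unattainable. The learned policy has Nash gap $O(\varepsilon^2+S/N)$, although the data are only Lipschitz in the state-measure. Thus $\widetilde\Theta(Sd^2\eta^{-2})$ samples is the exact price of Nash gap $\eta$. Our hypotheses follow from those of \cite{AKS}. In contrast to theirs, our contraction condition does not degenerate as the discount factor tends to one, and the average cost needs no minorization.

The main difficulty is to minimize a function of the action from noisy values. For smooth strongly convex functions, accuracy $\Delta$ costs about $d^2\Delta^{-2}$ queries if queries may leave the constraint set \cite{Shamir,APT}; see \cite{HL} for feasible queries. In our model queries must be feasible, and there is no upper bound on the curvature. Regret bounds for general convex functions \cite{LG,FHLM,BJLR} lead to about $d^3\Delta^{-2}$ queries. A recent preprint \cite{Cubic} goes below the exponent three, but we know of no bound of order $d^2$ in that generality. We use a property that is implicit in the assumptions of \cite{AKS}: the curvature of the noisy transition term is dominated by that of the one-stage cost, which the simulator returns exactly. The cost can therefore serve as the mirror map of a Bregman gradient method, in the sense of relative smoothness \cite{BBT,LFN}, and its sublevel sets tell us where to explore. On each sublevel set we fit an affine function by averaging tangent planes against a Gaussian, a device related to the surrogate losses of \cite{LG}. The estimates of Bizeul and Klartag \cite{BK} and E.~Milman \cite{Milman} for isotropic convex bodies then give the sharp dependence on $d$.

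Section~\ref{sec:model} describes the model, and Section~\ref{sec:operator} studies the MFE operator. The finite-agent game is analysed in Section~\ref{sec:finite}. Section~\ref{sec:learn} contains the learning algorithm and the main result, Corollary~\ref{cor:main}. Matching lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:conc} lists what remains open. The two cost criteria are handled together throughout.

\smallskip
\noindent\textbf{Notation.}
We write $\cP(\sX)$ for the probability vectors on a finite set $\sX$, with the norm $\|\cdot\|_1$, and $d_\sX(x,y)=1_{\{x\ne y\}}$. The Euclidean norm, inner product and closed balls are $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\bB(z,r)$. A convex body is a compact convex set with non-empty interior, and $\|\cdot\|_\sD$ is the gauge of a body $\sD$ that has the origin in its interior. For a real function $u$, let $\spn(u)=\sup u-\inf u$. The vector $Z$ is standard Gaussian in $\R^d$. The symbol $C_0$ stands for absolute constants, which may change from line to line. For $\mu,\nu\in\cP(\sX)$ and a transition matrix $P$, we often use the standard inequalities
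\begin{equation}\label{eq:tv}
|\langle\mu-\nu,u\rangle|\le\tfrac12\spn(u)\|\mu-\nu\|_1,\qquad
\|\mu P-\nu P\|_1\le\tfrac12\max_{x,y}\|P(\cdot|x)-P(\cdot|y)\|_1\,\|\mu-\nu\|_1 .
\end{equation}

\section{Mean-field games and mean-field equilibria}\label{sec:model}

The state space $\sX$ has $S$ elements, and the action space $\sA\subset\R^d$ is a convex body. The game is specified by a transition probability $p:\sX\times\sA\times\cP(\sX)\to\cP(\sX)$, a one-stage cost $c:\sX\times\sA\times\cP(\sX)\to[0,\infty)$ and a number $\beta\in(0,1]$. For a bounded sequence $(u_t)$, put
\[
\Av_\beta u_t=(1-\beta)\sum_{t\ge0}\beta^tu_t\quad(\beta<1),\qquad
\Av_1u_t=\limsup_{T\to\infty}\frac1T\sum_{t<T}u_t .
\]
An agent facing the state-measure $\mu$ moves according to $x(t+1)\sim p(\cdot|x(t),a(t),\mu)$ and minimizes $\Av_\beta\rE\,c(x(t),a(t),\mu)$. This is the average cost when $\beta=1$. When $\beta<1$, it is the discounted cost of \cite{AKS} multiplied by $1-\beta$. For bounded random costs $c_t$, a process $z(t)$ on a finite set and a function $W$ on that set, telescoping gives
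\begin{equation}\label{eq:tele}
\Av_\beta\rE\big[c_t+\beta W(z(t+1))-W(z(t))\big]=\Av_\beta\rE\,c_t-(1-\beta)\,\rE\,W(z(0)).
\end{equation}

Unless stated otherwise, a policy is a map $\pi:\sX\to\sA$. Let $\Lambda(\pi)$ be the set of $\mu$ that satisfy $\mu=\sum_x\mu(x)\,p(\cdot|x,\pi(x),\mu)$.

\begin{definition}[\cite{AKS}]
We call $(\pi_*,\mu_*)$ a \emph{mean-field equilibrium} when $\mu_*\in\Lambda(\pi_*)$ and $\pi_*$ is optimal for an agent who faces $\mu_*$ and starts from $\mu_*$. A policy $\pi$ with $\max_x\|\pi(x)-\pi_*(x)\|\le\varepsilon$ is called an \emph{$\varepsilon$-mean-field equilibrium policy}.
\end{definition}

For $v:\sX\to\R$, define
\[
F(x,v,\mu,a)=c(x,a,\mu)+\beta\langle p(\cdot|x,a,\mu),v\rangle .
\]
Fix a sub-probability measure $\lambda$ with $p(\cdot|x,a,\mu)\ge\lambda$ for all $x,a,\mu$. The choice $\lambda=0$ is allowed, also for the average cost.

\begin{assumption}\label{as1}
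There are constants $L_1,\rho,B>0$, $K_F\ge0$ and $K_1\in[0,2)$ with the following properties, where $\QL:=L_1/(1-\beta K_1/2)$.
\begin{itemize}
\item[(a)] $|c(x,a,\mu)-c(\hat x,\hat a,\hat\mu)|\le L_1\big(d_\sX(x,\hat x)+\|a-\hat a\|+\|\mu-\hat\mu\|_1\big)$.
\item[(b)] $\|p(\cdot|x,a,\mu)-p(\cdot|\hat x,\hat a,\hat\mu)\|_1\le K_1\big(d_\sX(x,\hat x)+\|a-\hat a\|+\|\mu-\hat\mu\|_1\big)$.
\item[(c)] Whenever $\|v\|_\infty,\|\hat v\|_\infty\le B$, the function $F(x,v,\mu,\cdot)$ is $\rho$-strongly convex on $\sA$, and $F(x,v,\mu,\cdot)-F(\hat x,\hat v,\hat\mu,\cdot)$ is Lipschitz on $\sA$ with constant
$K_F\big(d_\sX(x,\hat x)+\|v-\hat v\|_\infty+\|\mu-\hat\mu\|_1\big)$.
\item[(d)] Either $B\ge\QL$, or $B\ge\|c\|_\infty+\beta(1-\lambda(\sX))B$.
\end{itemize}
\end{assumption}

We shall use the constants
\begin{gather*}
\sigma=\frac{K_F}{\rho},\qquad \vartheta=\frac{K_1}{2}(1+\sigma),\qquad
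\tilde\beta=\beta\min\{\vartheta,1-\lambda(\sX)\},\qquad
K_\pi=\sigma\Big(1+\frac{\QL}{1-\tilde\beta}\Big),\\
K_H=\vartheta+K_1(1+K_\pi)=\frac{3K_1}{2}\Big(1+\frac{K_F}{\rho}\Big)+\frac{K_1K_F\QL}{\rho(1-\tilde\beta)} .
\end{gather*}

\begin{assumption}\label{as2}
$\vartheta<1/3$ and $K_H<1$.
\end{assumption}

\begin{remark}\label{rem:compare}
These assumptions hold in both settings of \cite{AKS}. Take $\lambda=0$ and $B=\|c\|_\infty/(1-\beta)$ for the discounted cost. For the average cost, take their minorizing measure $\lambda$ and $B=\|c\|_\infty/\lambda(\sX)$. Then (d) holds, and (c) follows from their Assumption~1(d), which states the Lipschitz bound in terms of gradients. Their contraction conditions are obtained from $K_H<1$ by replacing $\tilde\beta$ with $\beta$ and with $1-\lambda(\sX)$, respectively, and both of these numbers are at least $\tilde\beta$. If $K_1K_F>0$, their discounted condition fails for all $\beta$ close to one, whereas $1/(1-\tilde\beta)<3/2$ for every $\beta$.
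\end{remark}

Both assumptions are in force from now on. Replacing $B$ by $\min\{B,\QL\}$ preserves them, so we suppose that $B\le\QL$. Note that $K_1<2/3$ and $\QL\le3L_1/2$. The letter $C$ denotes constants that depend only on $L_1$, $K_F$, $\rho$ and an upper bound for $1/(1-K_H)$. Given these, $C$ does not depend on $\beta$, $S$, $d$, $\sA$ or $N$.

\section{Mean-field equilibrium operator for discounted and average costs}\label{sec:operator}

We use the MFE operator of \cite{AKS}, but we estimate it through the mixing of greedy policies instead of through discounting. Let $\cV=\{v:\spn(v)\le B\}$ and $T_\mu v(x)=\min_aF(x,v,\mu,a)$. Given $v,\hat v\in\cV$, add constants to them so that $v+\hat v$ and $v-\hat v$ both have maximum equal to minus their minimum. Then $\|v\pm\hat v\|_\infty\le B$, so $\|v\|_\infty,\|\hat v\|_\infty\le B$. Adding a constant to $v$ only adds a constant to $F$. Hence Assumption~\ref{as1}(c) holds for all $v,\hat v\in\cV$, with $\frac12\spn(v-\hat v)$ in place of $\|v-\hat v\|_\infty$. By Lemma~\ref{lem:pert}(i) in the Appendix, the minimizer $f_{v,\mu}(x)$ of $F(x,v,\mu,\cdot)$ satisfies
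\begin{equation}\label{eq:greedy}
\|f_{v,\mu}(x)-f_{\hat v,\hat\mu}(\hat x)\|\le\sigma\big(d_\sX(x,\hat x)+\tfrac12\spn(v-\hat v)+\|\mu-\hat\mu\|_1\big).
\end{equation}
Moreover, since $L_1+\beta K_1B/2\le\QL$, inequality \eqref{eq:tv} gives, for $v\in\cV$,
\begin{equation}\label{eq:Flip}
|F(x,v,\mu,a)-F(\hat x,v,\hat\mu,\hat a)|\le\QL\big(d_\sX(x,\hat x)+\|a-\hat a\|+\|\mu-\hat\mu\|_1\big).
\end{equation}

\begin{lemma}\label{lem:span}
The operator $T_\mu$ maps $\cV$ into $\cV$, and $\spn(T_\mu v-T_\mu\hat v)\le\tilde\beta\spn(v-\hat v)$ for $v,\hat v\in\cV$.
\end{lemma}

\begin{proof}
If $B=\QL$, the first claim follows from \eqref{eq:Flip}. Otherwise the second alternative of Assumption~\ref{as1}(d) holds, and writing $p=\lambda+(p-\lambda)$ gives $\spn(T_\mu v)\le\|c\|_\infty+\beta(1-\lambda(\sX))B\le B$.

Let $u=v-\hat v$. For any $x,\hat x$,
\[
(T_\mu v-T_\mu\hat v)(x)-(T_\mu v-T_\mu\hat v)(\hat x)
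\le\beta\big\langle p(\cdot|x,f_{\hat v,\mu}(x),\mu)-p(\cdot|\hat x,f_{v,\mu}(\hat x),\mu),u\big\rangle .
\]
The $l_1$-distance between these two distributions is at most $2(1-\lambda(\sX))$. By \eqref{eq:greedy}, it is also at most $2\vartheta+K_1\sigma\spn(u)/2$. Therefore
$\spn(T_\mu v-T_\mu\hat v)\le\tilde\beta\spn(u)+K_1\sigma\spn(u)^2/4$.
Apply this to $k$ equal pieces of the segment from $\hat v$ to $v$, which lies in $\cV$. Adding the bounds and letting $k\to\infty$ removes the quadratic term.
\end{proof}

By the Banach fixed point theorem on $\cV$ modulo constants, there are $v_\mu\in\cV$ and $j_\mu\in\R$ with $T_\mu v_\mu=v_\mu+j_\mu$. Put $Q_\mu(x,a)=F(x,v_\mu,\mu,a)$ and $\pi_\mu=f_{v_\mu,\mu}$. Identity \eqref{eq:tele} with $W=v_\mu$ shows that $\pi_\mu$ is optimal for $\mu$, among all history-dependent strategies and from every initial distribution. The MFE operator is $H(\mu)=H_2(\mu,H_1(\mu))$, where
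\[
H_1(\mu)=\pi_\mu,\qquad H_2(\mu,\pi)=\sum_x\mu(x)\,p(\cdot|x,\pi(x),\mu).
\]

\begin{proposition}\label{prop:H}
For all $\mu,\hat\mu$ and $x$, the function $Q_\mu(x,\cdot)-Q_{\hat\mu}(x,\cdot)$ is Lipschitz with constant $\rho K_\pi\|\mu-\hat\mu\|_1$. For every policy $\pi$,
\begin{equation}\label{eq:H2}
\|H_2(\mu,\pi)-H(\hat\mu)\|_1\le(\vartheta+K_1)\|\mu-\hat\mu\|_1+K_1\max_x\|\pi(x)-\pi_{\hat\mu}(x)\| .
\end{equation}
The operator $H$ is a contraction with modulus $K_H$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:span} and \eqref{eq:Flip},
$\spn(v_\mu-v_{\hat\mu})\le\tilde\beta\spn(v_\mu-v_{\hat\mu})+2\QL\|\mu-\hat\mu\|_1$.
Together with Assumption~\ref{as1}(c) this proves the first claim, and Lemma~\ref{lem:pert}(i) gives $\|\pi_\mu(x)-\pi_{\hat\mu}(x)\|\le K_\pi\|\mu-\hat\mu\|_1$. Let $P(\cdot|x)=p(\cdot|x,\pi_{\hat\mu}(x),\hat\mu)$. By \eqref{eq:greedy}, any two rows of $P$ are within $2\vartheta$ of each other, so $\|\mu P-\hat\mu P\|_1\le\vartheta\|\mu-\hat\mu\|_1$. Bounding $\|H_2(\mu,\pi)-\mu P\|_1$ by Assumption~\ref{as1}(b) gives \eqref{eq:H2}. The last claim is \eqref{eq:H2} with $\pi=\pi_\mu$.
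\end{proof}

Let $\mu_*$ be the fixed point of $H$, and write $v_*,j_*,Q_*,\pi_*$ for the objects attached to it. Then $(\pi_*,\mu_*)$ is a mean-field equilibrium, and it is the one learned in \cite{AKS}. Our algorithm will deliver the following stronger form of approximation.

\begin{definition}
A policy $\pi$ is a \emph{strong $\varepsilon$-mean-field equilibrium policy} if
$Q_*(x,\pi(x))-Q_*(x,\pi_*(x))\le\rho\varepsilon^2/2$ for all $x$.
\end{definition}

By strong convexity, such a policy is an $\varepsilon$-mean-field equilibrium policy. The converse can fail, for instance when $\pi_*(x)$ lies on the boundary of $\sA$.

\section{Finite-Agent Game for Discounted and Average Costs}\label{sec:finite}

A state of the $N$-agent game is a vector $\bx\in\sX^N$, with empirical distribution $e(\bx)=\frac1N\sum_i\delta_{x_i}$. The initial states are independent with law $\nu_0$. Given the past and the current actions, the next states are independent, with $x_i(t+1)\sim p(\cdot|x_i(t),a_i(t),e(\bx(t)))$. Agent $i$ pays $\Av_\beta\rE\,c(x_i(t),a_i(t),e(\bx(t)))$.

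\begin{definition}
The profile $(\pi,\dots,\pi)$ is an \emph{$\eta$-Nash equilibrium} if no agent can lower its cost by more than $\eta$ through a unilateral deviation. The deviation may be randomized and may depend on the entire history of all agents.
\end{definition}

In \cite{AKS}, a deviation may depend only on the agent's own current state. The usual argument compares the costs of the profile and of the deviation with their mean-field limits. Each comparison can lose $N^{-1/2}$, since $c$ and $p$ are only Lipschitz in $\mu$. We compare the two costs directly, through the Poisson equation of the $N$-agent chain.

\begin{theorem}\label{thm:finite}
Let $0\le\varepsilon\le(1-K_H)/2$, and let $\pi$ be a strong $\varepsilon$-mean-field equilibrium policy. For every $N\ge1$, the profile $(\pi,\dots,\pi)$ is an $\eta$-Nash equilibrium with
\[
\eta=C\Big(\varepsilon^2+\frac SN+(1-\beta)\|\nu_0-\mu_*\|_1^2\Big).
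\]
The last term can be omitted if $\beta=1$, if $\nu_0=\mu_*$, or if $\nu_0\in\Lambda(\pi)$.
\end{theorem}

\begin{proof}
By symmetry we may suppose that agent $1$ deviates. Put
\[
\iota=\varepsilon+\sqrt{S/N},\qquad r(\bx)=\|e(\bx)-\mu_*\|_1,\qquad
\vartheta_\pi=\vartheta+K_1\varepsilon,\qquad q=\tfrac12(1+K_H).
\]
Then $\vartheta_\pi+K_1\le q<1$. Since $\|\pi(x)-\pi(y)\|\le\sigma+2\varepsilon$, the kernel $p_\pi(\cdot|x,\mu)=p(\cdot|x,\pi(x),\mu)$ satisfies
\begin{equation}\label{eq:ppi}
\|p_\pi(\cdot|x,\mu)-p_\pi(\cdot|y,\hat\mu)\|_1\le2\vartheta_\pi d_\sX(x,y)+K_1\|\mu-\hat\mu\|_1 .
\end{equation}
Let $\bP$ be the transition operator on $\sX^N$ when all agents use $\pi$, and let $\bc(\bx)=c(x_1,\pi(x_1),e(\bx))$.

\emph{Step 1: the empirical distribution.}
Condition on the history up to time $t$ and on the action of agent $1$, and write $\bx=\bx(t)$. The conditional mean of $e(\bx(t+1))$ is within $2/N$ of $H_2(e(\bx),\pi)$. By \eqref{eq:H2}, it is therefore within $qr(\bx)+\varepsilon+2/N$ of $\mu_*$. By independence and the Cauchy--Schwarz inequality, the $l_1$-distance of $e(\bx(t+1))$ from its conditional mean has second moment at most $S/N$. Hence $\bP r\le qr+3\iota$. Under any deviation, Minkowski's inequality gives the same recursion for $(\rE\,r(\bx(t))^2)^{1/2}$, so that
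\begin{equation}\label{eq:r}
\big(\rE\,r(\bx(t))^2\big)^{1/2}\le q^t\|\nu_0-\mu_*\|_1+C\iota .
\end{equation}

\emph{Step 2: the Poisson equation.}
We use Dobrushin's oscillation seminorm \cite{Dob}. For $u:\sX^N\to\R$, let $\osc_i(u)$ be the largest change of $u$ when only coordinate $i$ changes, and let $\Osc(u)=\sum_i\osc_i(u)$. Replacing one factor at a time and using \eqref{eq:tv}, we get
\begin{equation}\label{eq:prod}
\Big|\int u\,d\bigotimes_ip_i-\int u\,d\bigotimes_ip_i'\Big|\le\frac12\sum_i\osc_i(u)\|p_i-p_i'\|_1 .
\end{equation}
Changing one coordinate of $\bx$ moves $e(\bx)$ by at most $2/N$. Thus \eqref{eq:ppi} and \eqref{eq:prod} give $\osc_k(\bP u)\le\vartheta_\pi\osc_k(u)+K_1\Osc(u)/N$, and so $\Osc(\bP u)\le q\Osc(u)$. Also $\Osc(\bc)\le L_1(3+\sigma+2\varepsilon)$. As $\Osc$ is a norm modulo constants, there are $W:\sX^N\to\R$ and $j\in\R$ with
\[
W+j=\bc+\beta\bP W,\qquad\Osc(W)\le C .
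\]
Define $w_\bx(y)=\rE\,W(y,x_2',\dots,x_N')$, where the $x_i'\sim p_\pi(\cdot|x_i,e(\bx))$ are independent. The action of agent $1$ does not affect the next states of the others. So if agent $1$ plays $a$ at $\bx$, the conditional mean of its one-stage cost plus $\beta W(\text{next state})$ is $F(x_1,w_\bx,e(\bx),a)$. In particular,
\begin{equation}\label{eq:poisson}
W(\bx)+j=F(x_1,w_\bx,e(\bx),\pi(x_1)).
\end{equation}

\emph{Step 3: comparison of $w_\bx$ with $v_*$.}
Write $\bx^y=(y,x_2,\dots,x_N)$, and let $G(\bx)$ be the span of $y\mapsto W(\bx^y)-v_*(y)$. By convexity of the span, $\spn(w_\bx-v_*)\le\bP G(\bx)$. Subtract the identity $v_*(y)+j_*=F(y,v_*,\mu_*,\pi_*(y))$ from \eqref{eq:poisson} at $\bx^y$:
\begin{align*}
W(\bx^y)-v_*(y)+j-j_*
={}&\beta\langle p_\pi(\cdot|y,e(\bx^y)),w_\bx-v_*\rangle
+\beta\langle p_\pi(\cdot|y,e(\bx^y)),w_{\bx^y}-w_\bx\rangle\\
&+\big[F(y,v_*,e(\bx^y),\pi(y))-F(y,v_*,\mu_*,\pi_*(y))\big].
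\end{align*}
By \eqref{eq:tv} and \eqref{eq:ppi}, the first term on the right has span at most $(\vartheta_\pi+K_1/N)\spn(w_\bx-v_*)$ as a function of $y$. By \eqref{eq:prod}, the second is at most $K_1\Osc(W)/N$ in absolute value. By \eqref{eq:Flip}, the third is at most $\QL(r(\bx)+2/N+\varepsilon)$ in absolute value. Therefore $G\le q\bP G+C(r+\iota)$. Step~1 gives $\bP^tr\le r+C\iota$ for all $t$, so iterating this inequality yields $G\le C(r+\iota)$. Consequently,
\begin{equation}\label{eq:w}
\spn(w_\bx-v_*)\le\bP G(\bx)\le C(r(\bx)+\iota).
\end{equation}

\emph{Step 4: the gain from a deviation.}
By Assumption~\ref{as1}(b),(c) and \eqref{eq:w}, the function $F(x_1,w_\bx,e(\bx),\cdot)-Q_*(x_1,\cdot)$ is Lipschitz with constant
\[
\tfrac12K_1\spn(w_\bx-v_*)+K_Fr(\bx)\le C(r(\bx)+\iota).
\]
Lemma~\ref{lem:pert}(ii) and \eqref{eq:poisson} now show that, for every $a\in\sA$,
\[
F(x_1,w_\bx,e(\bx),a)-W(\bx)\ge j-C\big(r(\bx)^2+\iota^2\big).
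\]
By \eqref{eq:tele} and \eqref{eq:poisson}, agent $1$ pays $j+(1-\beta)\rE\,W(\bx(0))$ if it follows $\pi$. Under a deviation it pays at least this amount minus $C\Av_\beta\rE[r(\bx(t))^2+\iota^2]$. Since $\Av_\beta q^{2t}\le(1-\beta)/(1-q^2)$, the bound follows from \eqref{eq:r}. Finally, if $\nu_0\in\Lambda(\pi)$, then \eqref{eq:H2} gives $\|\nu_0-\mu_*\|_1\le K_1\varepsilon/(1-K_H)$.
\end{proof}

\section{Learning Algorithm for Discounted and Average Costs}\label{sec:learn}

We use the simulator of \cite{AKS}: a call at $(x,a,\mu)$ returns the number $c(x,a,\mu)$ and a fresh sample from $p(\cdot|x,a,\mu)$. The learner knows $\sX$, $\sA$, $\beta$ and the constants of Section~\ref{sec:model}, but neither $c$ nor $p$. Every subroutine below is stopped, with an arbitrary admissible output, if it exceeds its stated number of queries. This can happen only after a failure event that is already accounted for. All probability bounds are conditional on the input of the subroutine.

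We first isolate the problem of minimizing over the action. Let $0<\Delta\le B\le\Omega$, and let $c$ and $g$ be continuous functions on $\sA$ such that
\begin{equation}\label{eq:rel}
c+2g\ \text{ and }\ c-2g\ \text{ are convex},\qquad\spn(c)\le\Omega .
\end{equation}
A query at $a\in\sA$ returns $c(a)$ and a fresh random variable in $[0,B]$ with mean $g(a)$. We want to minimize $c+g$.

If $h\pm2g$ are convex and $h\ge0$, then the concave function $g-h/2$ lies below the convex function $g+h/2$. The next lemma learns an affine function that nearly separates them. It is the key estimate of the paper.

\begin{lemma}\label{lem:fit}
Let $\sD$ be a convex body given by a membership oracle and by known balls $\bB(z,r)\subset\sD\subset\bB(z,R)$. Let $h:\sD\to[0,\Delta]$ and $g:\sD\to[0,B]$ be continuous, with $h\pm2g$ convex and $\Delta\le B$. Suppose that $h$ is observed exactly and $g$ with noise, as above. For $\delta\in(0,1)$ there is a procedure \textsc{Fit} that returns an affine function $\ell$ such that, with probability at least $1-\delta$,
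\[
|g-\ell|\le\tfrac12\big(h-\min_\sD h\big)+\frac{\Delta}{40}\qquad\text{on }\sD .
\]
It uses at most
$n=\lceil C_0d^2(B/\Delta)^2\ln^6(2dB/\Delta)\ln(2/\delta)\rceil$
noisy values of $g$ and $n$ membership queries. In addition, it uses a number of membership queries and values of $h$ that is polynomial in $d$ and $\ln(2BR/(\Delta r\delta))$.
\end{lemma}

\begin{proof}
Let $\gamma=1/240$, $h_{\min}=\min_\sD h$, and $\zeta=c_0(\Delta/(dB))^2$, where $c_0\le1/4$ is a small absolute constant. Steps 1, 2 and 5 are random, and each is allowed failure probability $\delta/3$.

\emph{Step 1: coordinates.}
By Lemma~\ref{lem:coord} in the Appendix, we can pass to affine coordinates in which $0$ is interior to $\sD$ and
\begin{equation}\label{eq:coord}
\rP(Z\notin\sU)\le\zeta^2,\qquad\rE|Z|_*\le\omega:=C_0d\ln^3(d/\zeta),
\end{equation}
where $\sU=\frac{\gamma^2}{2}(\sD\cap-\sD)$ and $|w|_*=\max_{a\in\sD}|\langle w,a\rangle|$. We take $\omega\ge d$. Since $\rE|\langle Z,a\rangle|=\sqrt{2/\pi}\,\|a\|$, the diameter of $\sD$ is at most $3\omega$. Also $\sU\supset\bB(0,1)$, because otherwise the symmetric convex set $\sU$ would lie in a slab of Gaussian measure less than $0.7$. Finally,
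\begin{equation}\label{eq:small}
\omega\zeta\le C_0d^{5/4}\zeta^{3/4}\le C_0c_0^{3/4}\Delta/B .
\end{equation}

\emph{Step 2: the centre of exploration.}
Extend $h$ and $g$ by zero outside $\sD$. Let $\sD'=(1-\gamma)\sD$ and $\Phi(m)=\rE\,h(m+Z)\in[0,\Delta]$. Then $\nabla\Phi(m)=\rE[h(m+Z)Z]$ and $\nabla^2\Phi(m)=\rE[h(m+Z)(ZZ^{\top}-I)]$, and both have norm at most $\Delta$. We find $m\in\sD'$ such that
\begin{equation}\label{eq:centre}
\langle\nabla\Phi(m),a-m\rangle\ge-\gamma\Delta\qquad\text{for all }a\in\sD'
\end{equation}
by the Frank--Wolfe method \cite{FW}, started at $m=0$. At the current point, compute a sample mean $s$ with $\|s-\nabla\Phi(m)\|\le\gamma\Delta/(24\omega)$. Then use Lemma~\ref{lem:oracle}(i) to find $b\in\sD'$ that minimizes $\langle s,\cdot\rangle$ over $\sD'$ to within $\gamma\Delta/8$. If $\langle s,b-m\rangle\ge-\gamma\Delta/2$, then \eqref{eq:centre} holds and we stop. Otherwise $\langle\nabla\Phi(m),b-m\rangle\le-3\gamma\Delta/8$, and we move to $m+t(b-m)$ with $t=\gamma/(36\omega^2)$. This lowers $\Phi$ by at least
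\[
\tfrac38t\gamma\Delta-\tfrac12\Delta(3\omega t)^2=\tfrac14t\gamma\Delta .
\]
Hence there are at most $C_0\omega^2$ iterations. The coordinates of $h(m+Z)Z/\Delta$ are sub-Gaussian with an absolute constant, so $C_0d\omega^2\ln(2\omega/\delta)$ samples per iteration suffice. This step uses only membership queries and exact values of $h$.

\emph{Step 3: averaged tangent planes.}
Let $\chi(z)=\min\{1,(2-\|z\|_\sU)_+\}$. This function is $1$-Lipschitz, equals one on $\sU$ and vanishes outside $2\sU$. For $z\in2\sU$, the point $m+z$ is interior to $\sD$, and $m+z/\gamma\in\sD$. Let $u$ be a linear combination of $h$ and $g$. It is a difference of convex functions on $\sD$, and so it is locally Lipschitz in the interior. With $k_a(z)=1+d-\|z\|^2+\langle z,a-m\rangle$, define two affine functions of $a$:
\[
\cT u(a)=\frac{\rE\big[\chi(Z)\{u(m+Z)+\langle\nabla u(m+Z),a-m-Z\rangle\}\big]}{\rE\chi(Z)},\qquad
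\cS u(a)=\rE[u(m+Z)k_a(Z)].
\]
Gaussian integration by parts against the vector field $\chi(z)(a-m-z)$ gives
\[
\rE\chi(Z)\cdot\cT u(a)=\rE\big[u(m+Z)\{\chi(Z)k_a(Z)-\langle\nabla\chi(Z),a-m-Z\rangle\}\big].
\]
Almost everywhere on $\sU$, this integrand coincides with that of $\cS u(a)$. For $a\in\sD$, the variables $k_a(Z)$ and $\|a-m-Z\|$ have $L^2$-norm at most $C_0\omega$. Moreover $1-\rE\chi(Z)\le\zeta^2$. By \eqref{eq:coord} and the Cauchy--Schwarz inequality, $|\cT u-\cS u|\le C_0\omega\zeta\|u\|_\infty$ on $\sD$. In view of \eqref{eq:small}, we can fix $c_0$ so that
\begin{equation}\label{eq:TS}
|\cT h-\cS h|\le\gamma\Delta\quad\text{and}\quad|\cT g-\cS g|\le\gamma\Delta\qquad\text{on }\sD .
\end{equation}

\emph{Step 4: the bias.}
If $u$ is convex on $\sD$, then $\cT u\le u$ there, since $\cT u$ is an average of tangent planes. Applying this to $h/2\pm g$, we get
\begin{equation}\label{eq:sandwich}
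|g-\cT g|\le\tfrac12(h-\cT h)\qquad\text{on }\sD .
\end{equation}
We now bound $\cT h$ from below. The function $h$ is convex on $\sD$, so for almost every $z\in2\sU$,
\[
(\gamma^{-1}-1)\langle\nabla h(m+z),z\rangle\le h(m+z/\gamma)-h(m+z)\le\Delta .
\]
Hence $\cT h(m)\ge h_{\min}-2\gamma\Delta$. The slope of $\cS h$ is $\nabla\Phi(m)$, so \eqref{eq:centre} and \eqref{eq:TS} give $\cT h\ge h_{\min}-5\gamma\Delta$ on $\sD'$. Since $\cT h$ is affine and $\cT h(0)\le h(0)\le h_{\min}+\Delta$, every $a\in\sD$ satisfies
\[
(1-\gamma)\big(\cT h(a)-h_{\min}\big)=\big(\cT h((1-\gamma)a)-h_{\min}\big)-\gamma\big(\cT h(0)-h_{\min}\big)\ge-6\gamma\Delta .
\]
Thus $\cT h\ge h_{\min}-8\gamma\Delta$ on $\sD$. By \eqref{eq:TS} and \eqref{eq:sandwich},
\begin{equation}\label{eq:bias}
|g-\cS g|\le\tfrac12(h-h_{\min})+5\gamma\Delta\qquad\text{on }\sD .
\end{equation}

\emph{Step 5: the sampling error.}
Draw independent copies $Z_1,\dots,Z_n$ of $Z$. Let $Y_t$ be a noisy value of $g$ at $m+Z_t$ if this point is in $\sD$, and let $Y_t=0$ otherwise. The procedure returns
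\[
\ell(a)=\frac1n\sum_{t=1}^nY_t\,k_a(Z_t).
\]
Then $\ell(a)-\cS g(a)=\xi_0+\langle\xi,a-m\rangle$, where $\xi_0$ and $\xi$ are the centred sample means of $Y_t(1+d-\|Z_t\|^2)$ and $Y_tZ_t$. The summands of $\xi_0$ have sub-exponential norm at most $C_0Bd$. For $\xi$, we apply symmetrization and then the contraction principle conditionally on the $(Y_t,Z_t)$; see \cite[Lemma~6.3 and Theorem~4.4]{LT}. For every $k\ge1$ this gives
\[
(\rE|\xi|_*^k)^{1/k}\le\frac{2B}{\sqrt n}(\rE|Z|_*^k)^{1/k}\le C_0B\omega\sqrt{k/n}.
\]
The last inequality is Gaussian concentration for the $3\omega$-Lipschitz function $|\cdot|_*$. Use Bernstein's inequality for $\xi_0$, and Markov's inequality with $k=\ln(6/\delta)$ for $\xi$. With probability at least $1-\delta/3$,
\[
\max_\sD|\ell-\cS g|\le|\xi_0|+2|\xi|_*\le C_0B\omega\sqrt{\ln(2/\delta)/n}\le\gamma\Delta,
\]
provided that the constant in $n$ is large enough. Since $6\gamma=1/40$, the lemma follows from \eqref{eq:bias}.
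\end{proof}

We apply \textsc{Fit} on sublevel sets of linear perturbations of $c$. In the next algorithm and its analysis,
\[
V_j(a)=c(a)+\langle\theta_j,a\rangle-\min_{b\in\sA}\{c(b)+\langle\theta_j,b\rangle\}.
\]
Differences of values of $V_j$ can be computed from exact values of $c$.

\begin{algorithm}[H]
\caption{\textsc{Min}, with accuracy $\Delta$ and confidence $\delta$}
\begin{algorithmic}
\STATE Set $\theta_0=0$ and $J=\lceil4\ln(2\Omega/\Delta)\rceil+1$.
\FOR{$j=0,\dots,J-1$}
\STATE Find $a_j\in\sA$ with $V_j(a_j)\le\Delta/2$, by Lemma~\ref{lem:oracle}(i).
\STATE Put $h_j=V_j-V_j(a_j)+\Delta/2$ and $\sD_j=\{a\in\sA:h_j(a)\le\Delta\}$.
\STATE Run \textsc{Fit} on $(\sD_j,h_j,g)$ with confidence $\delta/J$ to obtain $\ell_j$.
\STATE Put $\theta_{j+1}=(3\theta_j+5\nabla\ell_j)/8$.
\ENDFOR
\RETURN a point $a_J\in\sA$ with $V_J(a_J)\le\Delta/2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:min}
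Under \eqref{eq:rel}, with probability at least $1-\delta$ the output of \textsc{Min} minimizes $c+g$ over $\sA$ to within $2\Delta$. With $\cL_0=\ln(3d\Omega/(\Delta\delta))$, the number of queries is at most
\[
C_0d^2(B/\Delta)^2\cL_0^8+C_0(d\cL_0)^{C_0}.
\]
The queries counted by the second term use only the value of $c$.
\end{theorem}

\begin{proof}
Let $f=c+g$, with minimizer $a^*$. Consider a round $j$ in which \textsc{Fit} succeeds. We have $0\le h_j\le\Delta$ on $\sD_j$, $\sD_j\supset\{V_j\le\Delta/2\}$ and $h_j-\min_{\sD_j}h_j=V_j$. Hence $|g-\ell_j|\le V_j/2+\Delta/40$ on $\{V_j\le\Delta/2\}$.

We extend this bound to all of $\sA$. Let $a^\circ$ minimize $V_j$, and let $u$ be either of the convex functions $V_j/2\pm(g-\ell_j)$. Then $u(a^\circ)\le\Delta/40$. If $V_j(a)>\Delta/2$ and $t=\Delta/(2V_j(a))$, then $V_j((1-t)a^\circ+ta)\le\Delta/2$, and so
\[
-\Delta/40\le u((1-t)a^\circ+ta)\le\Delta/40+tu(a).
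\]
This says that $u(a)\ge-V_j(a)/10$. Therefore $|g-\ell_j|\le\frac35V_j+\Delta/40$ on $\sA$. In other words, the function $U=c+\ell_j+\frac35V_j$ satisfies
\begin{equation}\label{eq:model}
f-\Delta/40\le U\le f+\tfrac65V_j+\Delta/40\qquad\text{on }\sA .
\end{equation}
By the choice of $\theta_{j+1}$, we have $U-\min U=\frac85V_{j+1}$. Thus, for all $a\in\sA$,
\begin{equation}\label{eq:descent}
f(a)-f(a^*)+\tfrac85V_{j+1}(a^*)\le\tfrac85V_{j+1}(a)+\tfrac65V_j(a^*)+\Delta/20 .
\end{equation}
Taking $a$ to be a minimizer of $V_{j+1}$ gives $V_{j+1}(a^*)\le\frac34V_j(a^*)+\Delta/32$. If all rounds succeed, then $V_{J-1}(a^*)\le(3/4)^{J-1}\Omega+\Delta/8\le5\Delta/8$. Now \eqref{eq:descent} with $j=J-1$ and $a=a_J$ gives $f(a_J)-f(a^*)\le2\Delta$.

It remains to count the queries. Since $\spn(f)\le2\Omega$, inequality \eqref{eq:model} gives $\max V_{j+1}\le\frac58(2\Omega+\frac65\max V_j+\Delta/20)$. By induction, $\max V_j\le6\Omega$. So $a_j$ is needed only to relative accuracy $t_0=\Delta/(12\Omega)$, and by convexity $\sD_j\supset(1-t_0)a_j+t_0\sA$. The problem is affine invariant and $\sA$ is known, so by John's theorem we may suppose that $\bB(0,1)\subset\sA\subset\bB(0,d)$. Then $\sD_j$ lies between known concentric balls of radii $t_0$ and $2d$. Testing membership in $\sD_j$ takes at most one query. The count follows from Lemma~\ref{lem:fit}, Lemma~\ref{lem:oracle}(i) and $J\le C_0\cL_0$.
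\end{proof}

We return to the game. Fix $x$, $\mu$ and $v:\sX\to[0,B]$, and take $c=c(x,\cdot,\mu)$ and $g(a)=\beta\langle p(\cdot|x,a,\mu),v\rangle$. A simulator call returns $c(a)$ and a state $y$, and $\beta v(y)\in[0,B]$ has mean $g(a)$. Up to constants, $c\pm2g$ equals $F(x,\pm(2v-B),\mu,\cdot)$, which is convex by Assumption~\ref{as1}(c). The function $c$ is $\rho$-strongly convex and $L_1$-Lipschitz, so its span is at most $2L_1^2/\rho$. By Assumption~\ref{as1}(d), either $B\ge L_1$ or $B\ge\|c\|_\infty$. Hence \eqref{eq:rel} holds with $\Omega=B\max\{1,2L_1/\rho\}$, and \textsc{Min} applies to $F(x,v,\mu,\cdot)$. This leads to the random operator that replaces $H_1$.

\begin{algorithm}[H]
\caption{$\hat H_1[\Delta,\delta](\mu)$}
\begin{algorithmic}
\STATE Set $v_0=0$, $L=\lceil\log_3(B/\Delta)\rceil$ and $\delta'=\delta/(2S(L+1))$.
\FOR{$l=0,\dots,L$}
\FOR{$x\in\sX$}
\STATE Run \textsc{Min} on $F(x,v_l,\mu,\cdot)$ with parameters $(\Delta,\delta')$, and call the output $f_l(x)$.
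\STATE Let $u_l(x)$ be the mean of $c(x,f_l(x),\mu)+\beta v_l(y)$ over $\lceil(B/\Delta)^2\ln(2/\delta')\rceil$ calls at $(x,f_l(x),\mu)$.
\ENDFOR
\STATE Put $v_{l+1}=\min\{u_l-\min u_l,\,B\}$.
\ENDFOR
\RETURN the policy $f_L$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:H1}
Let $0<\Delta\le B$. With probability at least $1-\delta$, the policy $\pi=\hat H_1[\Delta,\delta](\mu)$ satisfies
\[
Q_\mu(x,\pi(x))-Q_\mu(x,\pi_\mu(x))\le15\Delta\qquad\text{for all }x\in\sX .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:min} and Hoeffding's inequality, with probability at least $1-\delta$ all runs of \textsc{Min} succeed and all sample means are accurate to within $\Delta$. Then $u_l-T_\mu v_l$ takes values in $[-\Delta,3\Delta]$. By Lemma~\ref{lem:span}, $\spn(u_l)\le B+4\Delta$, so the truncation at $B$ lowers each entry by at most $4\Delta$. Hence $\spn(v_{l+1}-T_\mu v_l)\le8\Delta$. Since $\tilde\beta<1/3$, we obtain
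\[
\spn(v_{l+1}-v_\mu)\le\tfrac13\spn(v_l-v_\mu)+8\Delta,\qquad\text{and so}\qquad\spn(v_L-v_\mu)\le3^{-L}B+12\Delta\le13\Delta .
\]
The difference $Q_\mu(x,\cdot)-F(x,v_L,\mu,\cdot)$ therefore has span at most $13\Delta$, while $f_L(x)$ minimizes $F(x,v_L,\mu,\cdot)$ to within $2\Delta$.
\end{proof}

To approximate $H_2$, draw $M$ independent pairs $x_t\sim\mu$, $y_t\sim p(\cdot|x_t,\pi(x_t),\mu)$, and set $\hat H_2[M](\mu,\pi)=\frac1M\sum_t\delta_{y_t}$.

\begin{lemma}\label{lem:H2}
If $M\ge(2S+4\ln(1/\delta))/\varepsilon^2$, then $\|\hat H_2[M](\mu,\pi)-H_2(\mu,\pi)\|_1\le\varepsilon$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
The $y_t$ are independent with law $H_2(\mu,\pi)$, so the error has mean at most $\sqrt{S/M}$. Changing one sample changes the error by at most $2/M$. By McDiarmid's inequality, it exceeds its mean by more than $\sqrt{2\ln(1/\delta)/M}$ with probability at most $\delta$.
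\end{proof}

The outer loop is the inexact fixed point iteration of \cite{AKS}, run with these two operators.

\begin{algorithm}[H]
\caption{Learning algorithm, with accuracy $\varepsilon$ and confidence $\delta$}
\begin{algorithmic}
\STATE Set $\varepsilon_1=(1-K_H)\varepsilon/6$, $\varepsilon_2=\varepsilon_1/(1+K_\pi)$ and $\Delta=\min\{B,\rho\varepsilon_1^2/30\}$.
\STATE Set $K=\lceil\ln(12(1+K_\pi)/\varepsilon)/(1-K_H)\rceil$, $\delta_1=\delta/(2K+1)$ and $M=\lceil(2S+4\ln(1/\delta_1))/\varepsilon_2^2\rceil$.
\STATE Choose any $\mu_0\in\cP(\sX)$.
\FOR{$k=0,\dots,K-1$}
\STATE $\mu_{k+1}=\hat H_2[M]\big(\mu_k,\hat H_1[\Delta,\delta_1](\mu_k)\big)$.
\ENDFOR
\RETURN $\mu_K$ and $\pi_K=\hat H_1[\Delta,\delta_1](\mu_K)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\varepsilon,\delta\in(0,1)$ and $\cL=\ln(3dS/(\varepsilon\delta))$. The learning algorithm makes at most
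\begin{equation}\label{eq:count}
C\,\frac{Sd^2}{\varepsilon^4}\,\cL^{10}+C\,S\,(d\cL)^{C_0}
\end{equation}
simulator calls, and those counted by the second term use only the returned cost. With probability at least $1-\delta$, we have $\|\mu_K-\mu_*\|_1\le\varepsilon$ and $\pi_K$ is a strong $\varepsilon$-mean-field equilibrium policy.
\end{theorem}

\begin{proof}
With probability at least $1-\delta$, all $2K+1$ applications of Theorem~\ref{thm:H1} and Lemma~\ref{lem:H2} succeed. Since $15\Delta\le\rho\varepsilon_1^2/2$, strong convexity shows that the policy computed at $\mu_k$ is within $\varepsilon_1$ of $\pi_{\mu_k}$ at every state. By \eqref{eq:H2}, $\|\mu_{k+1}-H(\mu_k)\|_1\le K_1\varepsilon_1+\varepsilon_2$. Using Proposition~\ref{prop:H} and $K_1(1+K_\pi)<1$, we get
\[
(1+K_\pi)\|\mu_K-\mu_*\|_1\le(1+K_\pi)\Big(2K_H^K+\frac{K_1\varepsilon_1+\varepsilon_2}{1-K_H}\Big)
\le\frac\varepsilon6+\frac{2\varepsilon_1}{1-K_H}=\frac\varepsilon2 .
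\]
So $Q_*(x,\cdot)-Q_{\mu_K}(x,\cdot)$ is Lipschitz with constant $\rho\varepsilon/2$, again by Proposition~\ref{prop:H}. Lemma~\ref{lem:pert}(ii) gives
\[
Q_*(x,\pi_K(x))-Q_*(x,\pi_*(x))\le\rho\varepsilon_1^2+\rho\varepsilon^2/4\le\rho\varepsilon^2/2 .
\]

For the count, note that $B/\Delta\le\Omega/\Delta\le C\varepsilon^{-2}$ and that $K+1,L+1\le C\cL$. There are thus at most $CS\cL^2$ runs of \textsc{Min}, each with $\cL_0\le C\cL$, and Theorem~\ref{thm:min} bounds their total cost by \eqref{eq:count}. The sample means in $\hat H_1$ and the $KM$ calls of $\hat H_2$ are absorbed in the first term.
\end{proof}

Combining Theorems~\ref{thm:main} and~\ref{thm:finite} gives our main result.

\begin{corollary}\label{cor:main}
Suppose that Assumptions~\ref{as1} and~\ref{as2} hold for some $\beta\in(0,1]$; in particular, the hypotheses of \cite{AKS} for either cost criterion suffice. Let $0<\varepsilon\le(1-K_H)/2$ and $\delta\in(0,1)$. With the number of simulator calls given in \eqref{eq:count}, the learning algorithm returns a policy $\pi_K$ for which the following hold with probability at least $1-\delta$.
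\begin{itemize}
\item[(i)] $\pi_K$ is an $\varepsilon$-mean-field equilibrium policy.
\item[(ii)] For every $N\ge1$, the profile $(\pi_K,\dots,\pi_K)$ is a $C(\varepsilon^2+S/N)$-Nash equilibrium of the $N$-agent game. Here $\nu_0\in\Lambda(\pi_K)\cup\{\mu_*\}$ if $\beta<1$, and $\nu_0$ is arbitrary if $\beta=1$.
\end{itemize}
\end{corollary}

\begin{remark}
Taking $\varepsilon^2$ proportional to $\eta$, we obtain an $\eta$-Nash equilibrium for all $N\ge CS/\eta$ from $\widetilde O(Sd^2\eta^{-2})$ transition samples. The second term of \eqref{eq:count} is absent when the cost function is known. When it is unknown, that term is dominated by the first, up to logarithms, as soon as $\varepsilon\le d^{-C_0}$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

We first show that the leading term of \eqref{eq:count} is optimal in $S$, $d$ and $\varepsilon$ simultaneously. The proof adapts the Assouad-type arguments for zeroth-order optimization in \cite{Shamir,APT}. Since costs are observed exactly, the unknown signs are placed in the transition probability.

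\begin{theorem}\label{thm:lower}
Let $S\ge2$, $d\ge1$, $n\ge1$, $\beta\in[1/2,1]$ and $\sA=\bB(0,1)$. There is a finite family of games with a common cost function, satisfying Assumptions~\ref{as1} and~\ref{as2} with $L_1=1$, $K_1=0.04$, $K_F=0.12$, $\rho=1/2$ and $K_H\le0.1$, that has the following property. For every adaptive randomized algorithm that makes at most $n$ simulator calls and outputs a policy $\hat\pi$, there is a game in the family in which, with probability greater than $1/3$,
\[
\mathcal R:=\frac1S\sum_x\|\hat\pi(x)-\pi_*(x)\|^2\ge10^{-6}\min\Big\{1,\,d\sqrt{S/n}\Big\}.
\]
Moreover, for every $N$ and $\nu_0$, an agent can gain at least $\mathcal R/20$ by deviating from $(\hat\pi,\dots,\hat\pi)$.
\end{theorem}

\begin{proof}
Split $\sX$ into non-empty sets $\sX_0$ and $\sX_1$, with uniform distributions $m_0$ and $m_1$. Let $\kappa=1/100$ and $b=\min\{d^{-1/2},(S/n)^{1/4}\}$. For $\tau\in\{-1,1\}^{\sX\times\{1,\dots,d\}}$, define
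\begin{gather*}
c(x,a)=\tfrac12\|a\|^2+1_{\sX_1}(x),\qquad u_\tau(x,a)=\kappa b^2\sum_{i=1}^d\tau_{x,i}\sin(a_i/b),\\
p_\tau(\cdot|x,a)=\big(\tfrac12-u_\tau(x,a)\big)m_0+\big(\tfrac12+u_\tau(x,a)\big)m_1 .
\end{gather*}
The function $u_\tau(x,\cdot)$, its gradient and its Hessian are all bounded in norm by $\kappa$. This gives Assumption~\ref{as1}(a),(b) with $L_1=1$ and $K_1=4\kappa$. Up to a term that does not depend on $a$,
\[
F(x,v,\mu,a)=\tfrac12\|a\|^2+\beta\langle m_1-m_0,v\rangle\,u_\tau(x,a).
\]
For $\|v\|_\infty\le3$ we have $|\langle m_1-m_0,v\rangle|\le6$. So (c) and (d) hold with $B=3$, $\rho=1/2$ and $K_F=12\kappa$. These values give $\vartheta=0.0248$ and $K_H\le0.1$.

Take $v=1_{\sX_1}$. The minimizer of $F(x,v,\mu,\cdot)$ has coordinates $-\tau_{x,i}tb$, where $t\in[1/250,1/100]$ solves $t=\beta\kappa\cos t$. The difference $T_\mu v(x)-v(x)$ does not depend on $x$. Hence $v_*=v$ up to a constant, and $\pi_*(x)_i=-\tau_{x,i}tb$. Let $\hat\tau_{x,i}=1$ if $\hat\pi(x)_i<0$ and $\hat\tau_{x,i}=-1$ otherwise. If $\phi$ is the fraction of pairs $(x,i)$ with $\hat\tau_{x,i}\ne\tau_{x,i}$, then $\mathcal R\ge\phi\,dt^2b^2$.

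Let $\rP_\tau$ be the law of the whole interaction, let $n_x$ be the number of calls at state $x$, and let $\tau^{x,i}$ be $\tau$ with the sign at $(x,i)$ reversed. This reversal affects only the calls at $x$. There it moves a Bernoulli parameter lying in $[0.49,0.51]$ by at most $2\kappa b^2$. By the chain rule for relative entropy,
\[
\mathrm{KL}(\rP_\tau\,\|\,\rP_{\tau^{x,i}})\le\frac{(2\kappa b^2)^2}{0.49\cdot0.51}\,\rE_\tau n_x\le17\kappa^2b^4\,\rE_\tau n_x .
\]
The average of the right side over $\tau$, $x$ and $i$ is at most $17\kappa^2b^4n/S\le17\kappa^2$. By the inequalities of Pinsker and Jensen, the average total variation distance between $\rP_\tau$ and $\rP_{\tau^{x,i}}$ is at most $0.03$. For uniformly distributed $\tau$ it follows that $\rE\phi\ge(1-0.03)/2$, and so $\rP(\phi\ge1/5)\ge(0.485-0.2)/0.8>1/3$. The same is then true for some fixed $\tau$. Since $db^2=\min\{1,d\sqrt{S/n}\}$ and $t^2/5\ge10^{-6}$, the first claim follows.

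In these games the agents do not interact, and after time zero every state has probability at least $0.49/S$. By \eqref{eq:tele} with $W=v_*$, the gain from replacing $\hat\pi$ by $\pi_*$ is the $\Av_\beta$-average of the expected gaps $Q_*(x,\hat\pi(x))-Q_*(x,\pi_*(x))$ along the trajectory of $\hat\pi$. By strong convexity, this is at least $0.49\beta\cdot\frac\rho2\mathcal R\ge\mathcal R/20$.
\end{proof}

\begin{remark}
For $\varepsilon<10^{-3}$, it follows that learning an $\varepsilon$-mean-field equilibrium policy with probability $2/3$ takes at least $10^{-12}Sd^2\varepsilon^{-4}$ calls. Likewise, a small Nash gap $\eta$ takes $\Omega(Sd^2\eta^{-2})$ calls. For $\beta=1/2$, and for $\beta=1$ with $\lambda=(m_0+m_1)/4$, the value of $B$ in Remark~\ref{rem:compare} is $3$ and the contraction constant of \cite{AKS} is below $0.1$. Their volume condition on $\sA$ holds for the ball. So the lower bound is valid within their class of games, for both criteria.
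\end{remark}

The term $S/N$ in Theorem~\ref{thm:finite} is also sharp, already for the exact equilibrium policy and a constant deviation.

\begin{proposition}
For every $S\ge2$ and $\beta\in(0,1]$, there is a game with $L_1=2$, $K_F=\rho=1$ and $K_1=K_H=0$ in which, for $\nu_0=\mu_*$ and every $N\ge S$, an agent gains at least $S/(20N)$ by deviating from $(\pi_*,\dots,\pi_*)$.
\end{proposition}

\begin{proof}
Let $\mu_*$ be uniform, $\sA=[0,2]$, $p(\cdot|x,a,\mu)=\mu_*$ and $c(x,a,\mu)=\frac12(a-\|\mu-\mu_*\|_1)^2$. The assumptions hold with $B=2$, and $\pi_*=0$. At each time the states are independent and uniform, whatever the actions. The constant action $\bar r=\rE\|e(\bx)-\mu_*\|_1$ therefore gains $\bar r^2/2$. Let $\xi$ be a centred binomial variable with parameters $N$ and $1/S$. Its variance $s^2$ is at least $N/(2S)\ge1/2$, and $\rE\xi^4\le3s^4+s^2\le5s^4$. H\"older's inequality gives $\rE|\xi|\ge s^3/(\rE\xi^4)^{1/2}\ge s/\sqrt5$. Hence $\bar r^2=(S\,\rE|\xi|/N)^2\ge S/(10N)$.
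\end{proof}

\section{Conclusion}\label{sec:conc}

For the strongly convex contractive games of \cite{AKS}, the minimax number of transition samples is $Sd^2\varepsilon^{-4}$ for policy error $\varepsilon$ and $Sd^2\eta^{-2}$ for Nash gap $\eta$, up to logarithmic factors and under both cost criteria. A finite population adds $S/N$ to the Nash gap. We have kept a contraction condition, in a weaker form, and we have not optimized the dependence on $1-K_H$, on $L_1/\rho$ or on the logarithms. The algorithm relies on exact cost observations, as provided by the simulator of \cite{AKS}. We do not know whether the factor $d^2$ can be attained when the costs are noisy as well.

\section*{Appendix}

This appendix contains an elementary perturbation lemma, the results quoted from convex optimization and convex geometry, and the construction of the coordinates used in Lemma~\ref{lem:fit}.

\begin{lemma}\label{lem:pert}
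Let $f_1$ be continuous and $\rho$-strongly convex on $\sA$, with minimizer $a_1$, and let $f_2-f_1$ be Lipschitz with constant $\alpha$.
\begin{itemize}
\item[(i)] If $f_2$ is also $\rho$-strongly convex, with minimizer $a_2$, then $\|a_1-a_2\|\le\alpha/\rho$.
\item[(ii)] If $f_1(b)-f_1(a_1)\le\rho\varepsilon^2/2$, then $f_2(b)-\min f_2\le\rho\varepsilon^2+\alpha^2/\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
Strong convexity gives $f_1(a)-f_1(a_1)\ge\frac\rho2\|a-a_1\|^2$. For (i), add this inequality at $a=a_2$ to its analogue for $f_2$, which gives $\rho\|a_1-a_2\|^2\le\alpha\|a_1-a_2\|$. For (ii), note that $\|b-a_1\|\le\varepsilon$. Hence, for every $a$,
\[
f_2(b)-f_2(a)\le\frac{\rho\varepsilon^2}2-\frac\rho2\|a-a_1\|^2+\alpha\big(\|a-a_1\|+\varepsilon\big)
\le\frac{\rho\varepsilon^2}2+\frac{\alpha^2}{2\rho}+\alpha\varepsilon\le\rho\varepsilon^2+\frac{\alpha^2}\rho .\qedhere
\]
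\end{proof}

\begin{lemma}\label{lem:oracle}
Let $\sD\subset\R^d$ be a convex body given by a membership oracle and by known balls $\bB(z,r)\subset\sD\subset\bB(z,R)$, and let $t,\delta\in(0,1)$.
\begin{itemize}
\item[(i)] Let $h$ be a continuous convex function on $\sD$, given by exact evaluations, with a known bound $\Omega\ge\spn(h)$. A point $a\in\sD$ with $h(a)\le\min h+t\Omega$ can be found with a number of queries polynomial in $d$ and $\ln(2R/(rt))$.
\item[(ii)] With a number of queries polynomial in $d$ and $\ln(2R/(r\delta))$, one can find affine coordinates in which, with probability at least $1-\delta$, the uniform distribution on $\sD$ has mean $b$ and covariance $\Sigma$ satisfying $\|b\|\le1/2$ and $I\preceq\Sigma\preceq2I$.
\end{itemize}
\end{lemma}

Part (i) is optimization from a membership oracle \cite[Section~4.3]{GLS}, applied to the truncated epigraph of $h$. Part (ii) is the rounding theorem of \cite{KLS}. See \cite[Theorem~1.3]{JLLV} for the covariance bound; the mean is located by averaging nearly uniform samples, as in \cite[Lemma~2.5 and Theorem~2.9]{JLLV}.

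\begin{lemma}[{\cite[Corollary~1.7 with (10) and (11)]{BK}}]\label{lem:BK}
Suppose that the uniform distribution on a convex body $\sD_0\subset\R^d$ has mean zero and identity covariance. Then $\bB(0,1)\subset\sD_0$, and
\[
\rE\|Z\|_{\sD_0}\le C_0\ln(2d),\qquad\rE\max_{a\in\sD_0}\langle Z,a\rangle\le C_0d\ln^2(2d).
\]
\end{lemma}

No symmetry is required. The second estimate is due to E.~Milman \cite{Milman}. We have rewritten the spherical averages of \cite{BK} as Gaussian ones, using $\rE\|Z\|\le\sqrt d$. The case $d=1$ is immediate.

\begin{lemma}\label{lem:coord}
Let $\sD$ be as in Lemma~\ref{lem:oracle}, $\gamma=1/240$ and $\zeta\in(0,1/4]$. With the queries of Lemma~\ref{lem:oracle}(ii), one can find coordinates in which, with probability at least $1-\delta$, the origin is interior to $\sD$ and \eqref{eq:coord} holds.
\end{lemma}

\begin{proof}
Take the coordinates of Lemma~\ref{lem:oracle}(ii), and let $\sD_0=\Sigma^{-1/2}(\sD-b)$. By Lemma~\ref{lem:BK}, $\sD\supset\bB(b,1)\supset\bB(0,1/2)$. In particular $-b\in\sD$, so $\sD\supset\frac12(\sD-b)$ and $\|w\|_\sD\le2\|\Sigma^{-1/2}w\|_{\sD_0}$. By Jensen's inequality, the mean of a convex function of a centred Gaussian vector increases with the covariance. Hence
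\[
\rE\|Z\|_\sD\le2\,\rE\|Z\|_{\sD_0}\le C_0\ln(2d),\qquad
\rE|Z|_*\le2\,\rE\max_{a\in\sD}\langle Z,a\rangle\le2\sqrt2\,\rE\max_{a\in\sD_0}\langle Z,a\rangle\le C_0d\ln^2(2d).
\]
The norm $\|w\|_\sU=2\gamma^{-2}\max\{\|w\|_\sD,\|-w\|_\sD\}$ is $4\gamma^{-2}$-Lipschitz, and $\rE\|Z\|_\sU\le C_0\ln(2d)$. By Gaussian concentration, $\rP(\|Z\|_\sU>C_0\ln(d/\zeta))\le\zeta^2$. Dilating the coordinates by the factor $C_0\ln(d/\zeta)$ gives \eqref{eq:coord}.
\end{proof}

\end{document}
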